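# The Clearance at Which a Triangular Array of Labeled Discs Freezes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chinta, Han and Yu route equal labeled discs in a rectangle when the start centers, and the goal centers, are more than $4/3$ diameters apart. We ask how small a separation of $1+\varepsilon$ diameters can be before routing becomes impossible. First, if the centers range over a rectangle of $w\times h$ diameters with $w>3$ and $h\ge1$, then $\varepsilon\ge 3/(w-3)$ makes every instance solvable. Second, for a large triangular array of $n$ discs in $4k+1$ rows that fills a roughly square workspace, we show that the critical value of $\varepsilon$ is
$$n^{-1/2}\,2^{-\sqrt{\log_2 n}}$$
up to a factor $O(\log^{3/2}n)$. Below this range, no disc can ever move by more than a hundredth of its diameter. Above it, all but a vanishing fraction of the discs can be permuted arbitrarily.

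## 1 Introduction

Algorithms for routing many disc robots usually assume that the robots start and end with some room between them. We say that a configuration has *clearance* $\varepsilon$ if its centers are at least $1+\varepsilon$ diameters apart. Chinta, Han and Yu [6] solve all labeled instances with clearance above $1/3$ in their rectangular workspaces, which allows a density of about $51\%$. Their densest test instances are triangular arrays that fill the workspace, and they propose raising the density further. The ultimate limit on any such improvement is the clearance at which solutions cease to exist.

Earlier work does not locate this limit. Routing equal discs in polygons with holes is PSPACE-hard [1]. Separation conditions for unlabeled discs in polygons have been studied closely [2, 4, 11], but the obstructions there come from the shape of the polygon. In the whole plane, Demaine et al. [8] show that dense instances can be slow, although they are always solvable.

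The closest results concern jammed packings. At zero clearance, even sparse packings can be locally jammed [13]. Bárány and Dolbilin [5] proved that the tight triangular packing admits no rearrangement of finitely many discs by small displacements. A rigid packing remains trapped at sufficiently small clearance (see [7]), and the linearized description of this trap is normally used for $\varepsilon\ll1/n$ [9]. In that regime, the total spare area is less than the area of one disc. We know of no earlier result that determines the critical exponent of $n$ for the triangular array.

In this work, we determine the exponent, together with a subpolynomial correction. Consider a triangular array with $m+1$ rows and a width of $W\ge m/2$ lattice steps that fills its rectangle, where $m$ is a multiple of $4$. Let $\lambda=\sqrt{2\log m}$, with all logarithms in base $2$. Our contributions are as follows, where $c>0$ is an absolute constant.

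*(i)* Every instance, whether an array or not, is solvable at clearance $3/(w-3)$ if the centers range over a $w\times h$ rectangle with $w>3$ and $h\ge1$ (Theorem 1).

*(ii)* If $\varepsilon W\le c\,\lambda^{-1}2^{-\lambda}$, the array is frozen (Theorem 6). This shows that *(i)* is optimal up to a constant factor for a family of corridors of bounded height, and up to a factor $w^{o(1)}$ for a family of squares. A frozen square array can have spare area for $n^{1/2-o(1)}$ more discs.

*(iii)* If $m$ is large and $\varepsilon W\ge 2^{19}\lambda^{2}2^{-\lambda}$, all discs outside a thin boundary layer can be permuted arbitrarily (Theorem 10). Thus a tight array unlocks when its walls are moved by a distance that tends to zero as the array grows.

The main results are *(ii)* and *(iii)*, and they reflect one mechanism. A crack of width $a$ can be used to open a second crack that is almost twice as wide, but only about $a$ times as long. Part *(iii)* iterates this step, and part *(ii)* shows that no motion does substantially better. These are results on feasibility, and we do not claim that our plans have near-optimal makespan.

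We use several known ideas. Section 3 uses the cycle lemma [10]. Section 4 uses the classical identity behind Korn's inequality, and the principle that monotone maps are bounded by their averages (see [3]). Lemma 2 may be viewed as a quantitative relative of [5]. The alternating blocks in Section 5 are modeled on Molnár's packing of a strip (see [12]).

**Organization.** Section 2 sets up the problem, and Section 3 treats arbitrary instances. Section 4 proves that arrays freeze, and Section 5 gives the matching construction. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Labeled Disc Routing with Small Clearance

Discs are open and have diameter one, so our lengths are half of those in [6]. Their centers must stay in a closed $w\times h$ rectangle, the *box*. We drop the convention of [6] that the side lengths come in fixed increments.

An instance consists of a start and a goal configuration of $n$ labeled discs. It is *solvable* if a continuous collision-free motion in the box joins the two. In a *linear move*, all discs travel simultaneously with constant velocities.

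### 2.2 Triangular Arrays

Let
$$e=(1,0),\qquad f=(\tfrac12,\tfrac{\sqrt3}2),\qquad g=f-e,$$
and let $\Lambda$ be the lattice they generate. Its points are *sites*, and its unit segments are *bonds*. *Row* $k$ consists of the sites at height $k\sqrt3/2$. The six vectors $\pm e,\pm f,\pm g$ are the *directions*, and $\pm f,\pm g$ are *oblique*. Each direction is the sum of two directions that are not parallel to it.

Fix a positive multiple $m$ of $4$ and an integer $W\ge m/2$. Put
$$H=\tfrac{\sqrt3}2m,\qquad \Omega=[0,W]\times[0,H],\qquad V=\Lambda\cap\Omega .$$
The *array* $\mathcal A(m,W,\varepsilon)$ has a disc at $(1+\varepsilon)p$ for each $p\in V$, and its box is $(1+\varepsilon)\Omega$. We write
$$\delta=\varepsilon W,\qquad \lambda=\sqrt{2\log m}.$$
Thus $\delta$ is the total slack in an even row. If $W=\Theta(m)$, then $W=\Theta(\sqrt n)$ and $\lambda=\sqrt{\log n}+o(1)$, which gives the formula in the abstract.

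## 3 Routing Arbitrary Instances with Clearance $O(1/w)$

Suppose that $\varepsilon\ge3/(w-3)$ and that the box is $[0,w]\times[0,h]$. Multiplying all $x$-coordinates by $(w-3)/w$ is then a collision-free linear move. Apply it to the start and the goal, and call the results $\mathcal S$ and $\mathcal G$.

Rank the discs of each configuration by $x$-coordinate. Let $\alpha_i$ be the minimum of $1$ and the horizontal gap between ranks $i$ and $i+1$ in $\mathcal S$, with $\alpha_n=0$. Define $\beta_i$ in the same way for $\mathcal G$. Both sequences sum to at most $w-3$.

For a set $I$ of ranks, an *$I$-hybrid* is a placement in the box with two properties.

- Rank $i$ has its $y$-coordinate from $\mathcal G$ if $i\in I$, and from $\mathcal S$ otherwise.
- The gap $x_{i+1}-x_i$ is at least $\beta_i$ if both ranks are in $I$, at least $\alpha_i$ if neither is, and at least $1$ otherwise.

Hybrids are collision-free, since any two discs are either at horizontal distance at least $1$, or at least as far apart as in $\mathcal S$ or $\mathcal G$. For fixed $I$, the hybrids form a convex set.

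**Theorem 1.** *If $w>3$ and $h\ge1$, every instance whose start and goal have clearance at least $3/(w-3)$ can be solved with $O(n^2)$ linear moves.*

*Proof.* Choose $j\in\{0,\dots,n\}$ to maximize $\sum_{i\le j}(\beta_i-\alpha_i)$. We add the ranks to $I$ in the order $j+1,\dots,n,1,\dots,j$. By the choice of $j$, every set $I$ that occurs satisfies
$$\sum_{i\in I}\beta_i+\sum_{i\notin I}\alpha_i\le\max\Big(\sum_i\alpha_i,\sum_i\beta_i\Big)\le w-3 .$$
Hence there is an $I$-hybrid in which the gap after rank $j$, and both gaps beside the next rank to be added, equal $1$ (where these gaps exist). Move to this hybrid, and slide that disc vertically to its new height. This adds its rank to $I$.

Once $I$ contains all ranks, we sort the labels by exchanging consecutive ranks. For one exchange, widen the three gaps incident to the two discs to $1$. Slide one disc to the bottom of the box and the other to the top, and exchange their $x$-coordinates. Then slide each disc to the former height of the other. ∎

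## 4 Freezing of Arrays below the Critical Clearance

Consider a collision-free configuration in the box $(1+\varepsilon)\Omega$, with the disc of $p\in V$ at $p+u(p)$. In Lemmas 2–5 we assume that
$$|u(p)|\le\eta\quad\text{for all }p\in V,$$
where $\eta\le1/128$ is a sufficiently small absolute constant. We will deduce that $|u|\le\eta/2$ when $\delta$ is small enough, so that a continuous motion can never violate the assumption. The letter $C$ and the $O$-notation denote absolute constants that do not depend on $\eta$.

For a bond $b=pp'$, define its *strain* and its *energy* by
$$s_b=(p'-p)\cdot(u(p')-u(p)),\qquad q_b=|u(p')-u(p)|^2 .$$
The squared distance between the two discs is $1+2s_b+q_b$. Hence
$$s_b\ge-q_b/2,\qquad\text{and so}\qquad |s_b|\le s_b+q_b. \tag{1}$$
We write $q(X)$ for the total energy of the bonds contained in a set $X$.

The walls impose $u_x\ge0$ on the left side of $\Omega$ and $u_x\le\delta$ on the right side. They impose $u_y\ge0$ on the bottom and $u_y\le\varepsilon H\le2\delta$ on the top.

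### 4.1 Bounding Energy by Boundary Displacement

The *rim* of an axis-parallel rectangle is the set of its sites within distance $1$ of its boundary. Let $Z$ be the set of sites of $V$ within distance $1$ of a vertical side of $\Omega$.

**Lemma 2.** *For every axis-parallel rectangle $P\subseteq\Omega$,*
$$q(P)\le C\sum_{p\in\operatorname{rim}P}|u(p)|^2. \tag{2}$$
*Moreover,*
$$q(\Omega)\le C\eta\Big(\delta m+\sum_{p\in Z}|u(p)|\Big). \tag{3}$$

*Proof.* Extend $u$ affinely to each lattice triangle in $P$. On one triangle, let $F$ be the gradient of $u$ and $F_s$ its symmetric part. In the Frobenius norm,
$$|F|^2=2|F_s|^2-(\operatorname{tr}F)^2+2\det F .$$
The three energies of the triangle sum to $\frac32|F|^2$, and its three strains determine $F_s$ linearly. So on each triangle,
$$\sum q_b\le C\sum s_b^2+3\det F .$$

Sum this over the triangles. By Green's formula, $\int\det F=-\oint u_y\,du_x$, and edges shared by two triangles cancel. A bond that lies in fewer than two triangles has both ends in the rim. Therefore
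$$q(P)\le C\sum_{b\subset P}s_b^2+C\sum_{\operatorname{rim}P}|u|^2. \tag{4}$$

Let $\sigma$ be a maximal straight path of bonds in $P$. Its ends $p,p'$ lie in the rim. Put $B=|u(p)|+|u(p')|$. Strains telescope along $\sigma$, so (1) gives $\sum_\sigma|s_b|\le B+q(\sigma)$. Also $|s_b|\le2\eta$ for every bond. Considering the cases $q(\sigma)\le B$ and $q(\sigma)>B$ separately, we obtain
$$\sum_\sigma s_b^2\le4B^2+4\eta\,q(\sigma).$$
Insert this in (4), and absorb the term $C\eta\,q(P)$ into the left side. This proves (2).

Now let $P=\Omega$. A bond of the top or bottom row lies in one triangle and contributes at most $\eta|s_b|$ to the boundary integral. Every other bond in fewer than two triangles has its ends in $Z$. So the derivation of (4) also gives
$$q(\Omega)\le C\eta\Big(\sum_b|s_b|+\sum_Z|u|\Big).$$
By (1), $\sum_b|s_b|\le q(\Omega)+\sum_b s_b$, and the last sum telescopes along lattice lines. A bottom site outside $Z$ contributes $-(f+g)\cdot u=-\sqrt3u_y\le0$. A top site outside $Z$ contributes at most $\sqrt3\varepsilon H$. All remaining ends of lines lie in $Z$. Since $\varepsilon HW\le\delta m$, absorbing $C\eta\,q(\Omega)$ proves (3). ∎

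### 4.2 Comparing Displacements along Lattice Lines

To treat sites near the walls like all others, we unfold the rectangle. Reflections in the *mirrors* $x\in W\mathbb Z$ and $y\in H\mathbb Z$ preserve $\Lambda$ and tile the plane with copies of $\Omega$. Extend $u$ to $\Lambda$ by reflecting the vectors along with the sites. For a site on a mirror, use any copy that contains it, and use $\Omega$ itself if the site is in $V$.

A bond contained in a copy is given the energy of its original in $\Omega$. The only other bonds are the horizontal bonds of odd rows that cross a mirror. They are given energy zero, and we never use them. Call a pair $(p,d)$ of a site and a direction *admissible* if $d$ is oblique or $p$ lies in an even row.

**Lemma 3.** *If $(p,d)$ is admissible and $p'=p+td$ for an integer $0\le t\le4m$, then*
$$d\cdot u(p)\le d\cdot u(p')+q([p,p'])+C\delta .$$

*Proof.* Each bond of the segment lies in a copy of $\Omega$. If both of its ends take their values from that copy, then (1) holds for it.

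Otherwise, at an end on a side of the copy, the component of $u$ normal to that side may have been reversed. Let $o\le2\delta$ be the outward component before reversal. The reversal changes the strain by $-2o\theta\ge-4\delta$, where $\theta\in[0,1]$ is the distance from the other end to the line of that side. The change is zero if the bond runs along the side.

The segment meets $O(1)$ mirrors transversally. Summing the strains proves the claim. ∎

For an integer $1\le r\le m$, we measure the displacement at scale $r$ by
$$\mu(r)=\max\ \frac1r\sum_{t=0}^{r-1}\big|d\cdot u(p+2td')\big| .$$
The maximum is over sites $p$ in even rows and non-parallel directions $d,d'$. Let $\sigma_r(p,d)$ be the segment $[p-2rd,\,p+2rd]$. For some absolute $C_1\ge1$, every admissible pair satisfies
$$|d\cdot u(p)|\le2\mu(r)+q(\sigma_r(p,d))+C_1\delta. \tag{5}$$

To see this, choose the sign of $d$ so that $d\cdot u(p)\ge0$. Let $p'\in\{p,p+d\}$ lie in an even row. Average Lemma 3 over the endpoints $p'+2td$ for $0\le t<r$. Finally, write $d$ as a sum of two directions not parallel to it. Each of them contributes at most $\mu(r)$.

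### 4.3 From the Whole Box to a Single Disc

We first bound the displacement at the largest scale, and then pass to smaller scales.

**Lemma 4.** $\mu(m)\le C\delta$.

*Proof.* Put $\tau=\delta+q(\Omega)/m$. A square of side $O(m)$ meets $O(1)$ copies of $\Omega$, so its energy is $O(m\tau)$.

*Horizontal components.* For even $k\in[0,m]$, let $X_k$ be the maximum of $|u_x|$ on row $k$. Inside $\Omega$ this row runs from wall to wall. By (1), $X_k$ is at most $\delta$ plus the energy of the row in $\Omega$. Hence $\sum_kX_k\le Cm\tau$.

*Vertical components.* Call a site *marked* if its row is divisible by $4$. Let $p\in V$ be a marked site in row $2k$. The site $p_0=p-k(f+g)$ lies directly below it in row $0$. Together with $p_1=p-kf$ and $p_2=p-kg$, these sites form a rhombus, and
$$\begin{aligned}\sqrt3\,(u_y(p)-u_y(p_0))={}&f\cdot(u(p)-u(p_1))+g\cdot(u(p_1)-u(p_0))\\&+g\cdot(u(p)-u(p_2))+f\cdot(u(p_2)-u(p_0))\\&+u_x(p_1)-u_x(p_2).\end{aligned}$$
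Apply Lemma 3 to the four sides, and use $u_y(p_0)\ge0$. This gives
$$u_y(p)\ge-C(X_k+q_p+\delta),$$
where $q_p$ is the energy of the four sides. The rhombus between $p$ and the top row gives the corresponding upper bound, with $X_{k+m/2}$ in place of $X_k$.

Sum these bounds over the marked sites of $V$ in a vertical slab of width $m$. Each $X_k$ occurs $O(m)$ times. So does each bond, because its lattice line must pass through $p$ or through the projection of $p$ to row $0$ or row $m$. By reflection, we conclude that for every square $Q$ of side $O(m)$,
$$\sum_{p\in Q\text{ marked}}|u(p)|\le Cm^2\tau. \tag{6}$$

*Bounding $\mu(m)$ by $\tau$.* Consider one of the averages that define $\mu(m)$. If $d=\pm e$, it is at most $(C/m)\sum_kX_k\le C\tau$.

If $d$ is oblique, apply Lemma 3 to each site $p$ of the average and the next $m$ marked sites in direction $\pm d$. With $\sigma=\sigma_{2m}(p,d)$, this gives
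$$|d\cdot u(p)|\le\frac1m\sum_{p'\in\sigma\text{ marked}}|u(p')|+q(\sigma)+C\delta .$$
The $m$ segments $\sigma$ are disjoint and lie in a square of side $O(m)$. By (6), the average is again at most $C\tau$. Thus $\mu(m)\le C\tau$.

*Bounding $\tau$.* The set $Z$ has $O(m)$ sites, with $O(1)$ on each oblique line, and it is covered by two squares of side $O(m)$. Every vector $v$ satisfies
$$|v|\le2\max(|f\cdot v|,|g\cdot v|). \tag{7}$$
So (5) with $r=m$ gives $\sum_Z|u|\le Cm\tau$. Now (3) reads $q(\Omega)\le C\eta(\delta m+q(\Omega))$. For small $\eta$, this implies $\tau\le2\delta$. ∎

Put $\nu(r)=\mu(r)+C_1\delta$.

**Lemma 5.** *There is an absolute constant $C_2$ such that, for all integers $1\le\rho\le r\le m$,*
$$\nu(\rho)\le2\nu(r)+C_2\,\frac r\rho\,\nu(r)^2 .$$

*Proof.* Let $E$ be the largest energy of an axis-parallel square of side $2r$. Every square of side $O(r)$ then has energy $O(E)$. A square of side $2r$ meets $O(1)$ copies of $\Omega$. Hence $E\le Cq(P)$ for some rectangle $P\subseteq\Omega$ with sides at most $2r$.

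Let $p$ be in the rim of $P$, and let $d\in\{f,g\}$. The quantity $|d\cdot u(p)|$ is at most $\eta$, and by (5) it is at most $2\nu(r)+q(\sigma_r(p,d))$. Whichever of these two summands is larger, we get
$$|d\cdot u(p)|^2\le16\nu(r)^2+2\eta\,q(\sigma_r(p,d)).$$
The rim has $O(r)$ sites, with $O(1)$ on each oblique line. So (2) and (7) yield $E\le Cr\nu(r)^2+C\eta E$, and therefore $E\le Cr\nu(r)^2$.

Now apply (5) to each term of an average that defines $\mu(\rho)$. The $\rho$ segments involved are disjoint and lie in a square of side $O(r)$. Hence
$$\mu(\rho)\le2\mu(r)+C_1\delta+CE/\rho .$$
Adding $C_1\delta$ to both sides completes the proof. ∎

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $m$ be a positive multiple of $4$, let $W\ge m/2$ be an integer, and let*
$$0<\varepsilon\le\frac{c\,2^{-\lambda}}{\lambda W},\qquad\lambda=\sqrt{2\log m}.$$
*Then no collision-free motion from $\mathcal A(m,W,\varepsilon)$ takes a disc farther than $1/100$ from its start. In particular, no nontrivial permutation of the discs can be realized.*

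*Proof.* Fix $\eta$ so that Lemmas 2–5 hold, and consider a configuration with $|u|\le\eta$. Put
$$\beta=\min(1/C_2,\ \eta/16),\qquad r_i=\min\big(m,\,2^{i(i+1)/2}\big),\qquad b_i=\frac{\beta\,2^{-i}}{i+1}.$$
For $J=\lceil\lambda\rceil$ we have $r_J=m$. If $c$ is small enough, Lemma 4 gives $\nu(r_J)\le b_J$.

Suppose that $\nu(r_i)\le b_i$ for some $i\ge1$. Since $r_i/r_{i-1}\le2^i$, Lemma 5 gives
$$\nu(r_{i-1})\le2b_i+C_22^ib_i^2\le2b_i\Big(1+\frac1i\Big)=b_{i-1}.$$
By induction, $\nu(1)\le\beta$. A segment $\sigma_1(p,d)$ has four bonds, each of energy at most $4\eta^2$. So (5) and (7) give, at every site,
$$|u(p)|\le2(2\beta+16\eta^2)\le\eta/2 .$$

Thus $\max|u|$ never lies in $(\eta/2,\eta]$. At the start $u(p)=\varepsilon p$, so $\max|u|\le2\delta\le\eta/2$. By continuity, $\max|u|\le\eta/2$ throughout any motion. Each disc therefore stays within $\eta$ of its start. ∎

**Corollary 7.** *There are unsolvable instances with clearance $\Omega(1/w)$ in arbitrarily long boxes of height between $3$ and $4$. There are also unsolvable instances with clearance $w^{-1-o(1)}$ in arbitrarily large square boxes.*

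*Proof.* For the first claim, take $m=4$.

For the second, Dirichlet's theorem gives infinitely many $m=4k$ and integers $W$ with $|H-W|\le1/k$. Take the largest $\varepsilon$ allowed by Theorem 6. For large $k$, the square of side $(1+\varepsilon)\min(W,H)$ lies in $(1+\varepsilon)\Omega$ and contains $(1+\varepsilon/2)\Omega$. The configuration $(1+\varepsilon/2)V$ is reachable from the array by scaling. So Theorem 6 forbids exchanging two of its discs. ∎

## 5 Unlocking Arrays by Amplifying Cracks

We now show that the factor $2$ in Lemma 5 can almost be attained at every scale. It suffices to exchange two neighboring discs.

First move each disc linearly from $(1+\varepsilon)p$ to $p+(\delta/2)e$. The discs now form a tight lattice with slack $\delta/2$ on the left and on the right. In this section, *sites* are these new positions, and displacements are measured from them. We place the origin at the center of a lattice triangle that has the two discs as vertices.

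### 5.1 Forks

**Lemma 8.** *Let $d,d'$ be directions at an angle of $60^\circ$. If $z\in\Lambda$ satisfies $z\cdot(d+d')>0$, and $v$ satisfies $v\cdot d\ge0$ and $v\cdot d'\ge0$, then $|z+v|\ge1$.*

*Proof.* By symmetry, let $\{d,d'\}=\{f,g\}$. Then $z_y\ge\sqrt3/2$ and $|v|\le2v_y$. If $v_y\ge1/7$, then $z_y+v_y\ge1$. Otherwise $|v|<2/7$, which settles the case $|z|\ge\sqrt3$. In the remaining case $z\in\{f,g\}$, and $z\cdot(z+v)\ge1$. ∎

For a direction $d$, the *sector* $K(d)$ is the cone spanned by the two directions at $60^\circ$ to $d$. The *coordinates* of a point $p\in K(d)$ are its coefficients $\alpha,\beta\ge0$ in these two directions. They satisfy
$$\min(\alpha,\beta)\le|p|\le\max(\alpha,\beta)\le\tfrac2{\sqrt3}|p| .$$

The sectors of either *triple* $\{f,-g,-e\}$ or $\{e,g,-f\}$ partition the sites. The following pairs of discs do not collide.

**(A)** The sites are in different sectors of one triple, and each disc is displaced by a nonnegative multiple of its sector's direction.

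**(B)** The sites are in the same sector $K(d)$, the displacements are $sd$ and $s'd$ with $s\le s'$, and the second site exceeds the first in at least one coordinate.

For (A) with $K(f)$ and $K(-g)$, apply Lemma 8 to the pair $f,g$. For (B) with $K(f)$, apply it to $e,f$ or to $f,g$, according to which coordinate is larger. The other cases follow by rotation.

An *$(a,R)$-fork* is a collision-free configuration with two properties. All displacements have length at most $5/2$. For one of the two triples, each site $p\in K(d)$ with $|p|<R$ and $d$ in the triple has displacement $ad$.

In a fork, three sectors have been pulled apart near the origin, leaving a Y-shaped crack. As long as displacements are at most $5/2$, only discs whose sites are less than $6$ apart can collide.

**Lemma 9.** *Let $0<\kappa\le1/10$, $\rho\ge10$ and $0<a'=2(1-\kappa)a\le2$. If $R\ge30\rho/(\kappa^2a)$, then three collision-free linear moves turn any $(a,R)$-fork into an $(a',\rho)$-fork. Only discs with sites within distance $R$ of the origin move.*

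*Proof.* We detach a long arm of discs along each branch of the crack. We then shorten the arm by buckling it, which draws its inner end outward.

Assume that the fork uses the triple $\{f,-g,-e\}$, the other case being a rotated copy. Choose an even integer $M$ with $4\le\kappa^2aM\le5$. Put $\ell=5M\rho$, so that $\ell\le R-6$, and put $y=\kappa a\le1/9$.

*Move 1.* Let $Y$ be the set of sites whose coordinates in their sector satisfy $\min(\alpha,\beta)<\rho$ and $\max(\alpha,\beta)<\ell$. Return the discs of $Y$ to their sites. A site outside $Y$ exceeds any site of $Y$ in the same sector in some coordinate. So this move is collision-free by (A) and (B).

The other triple splits $Y$ into three *arms*. We describe the motion of the arm $T=Y\cap K(e)$, which lies in the strip $|p_y|<\rho\sqrt3/2$. The other two arms move in the same way, rotated by $\pm120^\circ$.

For $i=1,\dots,M$, cut $T$ by the line through $4i\rho e$ that is parallel to $g$ for odd $i$, and to $f$ for even $i$. This gives blocks $T_0,\dots,T_M$ from left to right. A site on a cut joins the block on its right.

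*Move 2.* Lift each odd block by $(0,y)$.

*Move 3.* Translate each block $T_i$ by $(1-i/M)a'e$.

During Moves 2 and 3, all displacements in $T$ lie in $[0,a']\times[0,y]$, and $T_M$ stays still. Let $p\in T\setminus T_M$, and let $p'$ be a site with $|p-p'|<6$. There are three cases.

*Case 1: $p'\in T$.* Only consecutive blocks need checking. The displacement of the right block relative to the left one is $(-\xi,y')$ across an odd cut, and $(-\xi,-y')$ across an even cut. In Move 2, we have $\xi=0$ and $0\le y'\le y$. In Move 3, we have $y'=y$ and $0\le\xi\le a'/M\le y^2/2$.

This relative displacement is shorter than $\sqrt3-1$, so only bonds matter. The bonds that cross an odd cut from left to right have directions $e$ and $f$. Both are safe, because
$$(1-\xi)^2+y'^2\ge1,\qquad f\cdot(-\xi,y')\ge0 .$$
An even cut is the mirror image of an odd one.

*Case 2: $p'$ lies in another arm.* Sites in the blocks $T_i$ with $i\ge1$ are more than $2\rho$ from the boundary of $K(e)$. So both $p$ and $p'$ lie in the innermost blocks of their arms, and (A) applies.

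*Case 3: $p'\notin Y$.* Since $|p'|\le(4M+3)\rho$, both coordinates of $p'$ are below $\ell$. Hence both are at least $\rho$. The site cannot lie in $K(-e)$, since then $p'_x\le-\rho$, whereas $p_x>0$. Let $v$ be the displacement of $p$.

If $p'\in K(f)$, then $p'$ is in a higher row than $p$ and has displacement $af$. Lemma 8 applies, because
$$(af-v)\cdot f\ge a-\tfrac{a'}2-\tfrac{\sqrt3}2y\ge0,\qquad(af-v)\cdot g\ge\tfrac a2-\tfrac{\sqrt3}2y\ge0 .$$
If $p'\in K(-g)$, then $p'$ is in a lower row and has displacement $-ag$. Lemma 8 applies again, because
$$(v+ag)\cdot f\ge\tfrac a2,\qquad(v+ag)\cdot g\ge a-\tfrac{a'}2\ge0 .$$

Finally, every site with $|p|<\rho$ lies in the innermost block of an arm. The result is therefore an $(a',\rho)$-fork for the other triple. ∎

### 5.2 Exchanging Two Discs

**Theorem 10.** *Let $m$ be a sufficiently large multiple of $4$, let $W\ge m/2$ be an integer, and let*
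$$\varepsilon\ge\frac{2^{19}\lambda^2\,2^{-\lambda}}{W},\qquad\lambda=\sqrt{2\log m}.$$
*Consider the discs of $\mathcal A(m,W,\varepsilon)$ whose points $p\in V$ are at distance at least $2^{-\lambda}m$ from the boundary of $\Omega$. Every permutation of these discs can be realized, with all other discs returning to their starts. The excluded discs are an $O(2^{-\lambda})$ fraction of the array.*

*Proof.* The discs in question are connected by bonds, so it suffices to exchange two neighbors among them.

*Parameters.* Put $J=\lfloor\lambda-2\log\lambda-14\rfloor$ and $\kappa=1/(10J)$. Starting from $a_0=2$ and $R_0=10$, define
$$a_j=\frac{a_{j-1}}{2(1-\kappa)},\qquad R_j=\frac{30R_{j-1}}{\kappa^2a_j}\qquad(1\le j\le J).$$
Then $2\cdot2^{-j}\le a_j\le3\cdot2^{-j}$. In particular, $4a_J\le2^{19}\lambda^22^{-\lambda}\le\delta$.

Also $R_j/R_{j-1}\le2^{11}J^22^j$, so
$$\log(3R_J)\le5+J(11+2\log J)+\tfrac12J(J+1)\le\tfrac12(J+2\log J+12)^2 .$$
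The right side is at most $\frac12(\lambda-2)^2\le\frac12\lambda^2-\lambda$. Hence $3R_J\le2^{-\lambda}m$. Discs with sites within $2R_J$ of the origin therefore cannot reach a wall during the motion below.

*The first fork.* Write $a=a_J$ and $R=R_J$, and let
$$D=\{p:\ |p\cdot(e+f)|<\sqrt3R,\ \ |p\cdot(e-g)|<\sqrt3R\}.$$
This rhombus contains the open ball of radius $R$ and lies in the ball of radius $2R$. Fix a triple, and perform the following linear move. Each site in $D\cap K(d)$ is displaced by $ad$. Each site outside $D$ is displaced by $2ae$ if $p_x\ge0$, and by $-2ae$ otherwise. The walls allow this, since $2a\le\delta/2$.

Pairs inside $D$ are safe by (A), and the two outer parts move away from each other. A site $p$ of the right outer part has $p\cdot(e+f)\ge\sqrt3R$ or $p\cdot(e-g)\ge\sqrt3R$. Its displacement relative to a disc of $D$ is a nonnegative multiple of $2e-d$. This vector has nonnegative inner product with $e$, $f$ and $-g$, so Lemma 8 excludes a collision. The left outer part is symmetric. We have reached an $(a_J,R_J)$-fork.

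*The exchange.* Apply Lemma 9 a total of $J$ times to obtain a $(2,10)$-fork. Every center is now at distance at least $2$ from the origin.

The two discs to be exchanged belong to the central triangle. Each has coordinates $\frac13$ and $\frac23$ in its sector, and every other site of that sector exceeds it in some coordinate. By (A) and (B), the two discs can return to their sites. Rotate them by a half turn about their midpoint. Their centers stay within distance $1$ of the origin, so they meet no other disc. Finally, reverse all the moves that preceded the half turn, with the two labels exchanged. ∎

The constants make Theorem 10 an asymptotic statement. For arrays of practical size, Theorem 1 gives the better sufficient condition.

## 6 Conclusion and Future Work

As far as solvability is concerned, the clearance $1/3$ of [6] can be lowered to $3/(w-3)$. The exponent of $w$ cannot be improved, even for square workspaces. For the large triangular arrays considered here, the slack $\varepsilon W$ at which discs can first be exchanged lies between constant multiples of $\lambda^{-1}2^{-\lambda}$ and $\lambda^22^{-\lambda}$.

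Three questions remain open. The first is to close this gap of $O(\log^{3/2}m)$. The second is whether *every* instance in a large square becomes solvable at some clearance $o(1/w)$. Our amplifier uses the lattice and does not reach the discs next to the walls, so it does not answer this. The third is how the optimal makespan behaves just above the threshold.

## References

[1] M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. Löffler, L. Schlipf, A. Schulz, J. Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. *SoCG*, 2025.

[2] A. Adler, M. de Berg, D. Halperin, K. Solovey. Efficient multi-robot motion planning for unlabeled discs in simple polygons. *IEEE Trans. Autom. Sci. Eng.* 12, 2015.

[3] G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.

[4] B. Banyassady, M. de Berg, K. Bringmann, K. Buchin, H. Fernau, D. Halperin, I. Kostitsyna, Y. Okamoto, S. Slot. Unlabeled multi-robot motion planning with tighter separation bounds. *SoCG*, 2022.

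[5] I. Bárány, N. P. Dolbilin. A stability property of the densest circle packing. *Monatsh. Math.* 106, 1988.

[6] R. Chinta, S. D. Han, J. Yu. Coordinating the motion of labeled discs with optimality guarantees under extreme density. arXiv:1807.03347, 2018.

[7] R. Connelly. Rigidity of packings. *European J. Combin.* 29, 2008.

[8] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Comput.* 48, 2019.

[9] A. Donev, S. Torquato, F. H. Stillinger. Pair correlation function characteristics of nearly jammed disordered and ordered hard-sphere packings. *Phys. Rev. E* 71, 2005.

[10] A. Dvoretzky, T. Motzkin. A problem of arrangements. *Duke Math. J.* 14, 1947.

[11] T. Farhana, O. Filtser, S. Goldshtein. Unlabeled multi-robot motion planning with improved separation trade-offs. *SoCG*, 2026.

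[12] Z. Füredi. The densest packing of equal circles into a parallel strip. *Discrete Comput. Geom.* 6, 1991.

[13] M. Kahle. Sparse locally-jammed disk packings. *Ann. Comb.* 16, 2012.
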